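# Delay-Robust Synchronization of Linear Oscillators on Bounded-Degree Networks Requires Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical linear systems are coupled diffusively over an undirected graph with bounded degree and comparable weights, and each direction of each link has its own time-varying delay. If the nodes have an undamped oscillatory mode, the delay margin is shown to be $O(1/\sqrt{\ln(1/\lambda_2)})$ as the algebraic connectivity $\lambda_2$ tends to zero. This holds on every such graph and for every finite-dimensional linear time-invariant protocol common to all nodes, even one tuned to the graph. Hence a fixed protocol that is nominally synchronizing over the whole admissible range of Laplace eigenvalues has a size-independent delay margin on a graph family if and only if the family is an expander family. When errors in the link gains are also admitted, the criterion extends to second-order consensus, and the margin of passive oscillators lies between multiples of $\sqrt{\lambda_2}$ and $1/\ln(1/\lambda_2)$. Neither order can be improved. Weakly coupled neural mass populations, being damped, need no expansion.

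## 1. Introduction

Agreement on a common rhythm is a basic task for networks of clocks, generators, vehicles and neurons (Arenas et al., 2008). With ideal links it asks little of the topology: suitably coupled linear oscillators synchronize on every connected undirected graph (Tuna, 2009).

Real links are delayed, and one would like the admissible delay to be independent of the network size. Several results have this form. For integrators with constant delays the margin is controlled by the largest Laplace eigenvalue or by the degrees (Olfati-Saber and Murray, 2004; Bliman and Ferrari-Trecate, 2008; Münz et al., 2010). Oscillators with one common constant delay admit a bound that depends only on their frequencies (Wang et al., 2013). Plotnikov (2022) proposed a spectral test for general linear nodes with sector nonlinearities and a time-varying delay on every link, based on the circle criterion of Churilova (1995).

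Limitations are known as well. Middleton and Miller (2007) bound the delay margin of a single unstable plant over all linear time-invariant controllers. Tegling et al. (2023) show that fixed-gain consensus of order three or higher fails, already without delays, when $\lambda_2\to0$. Barkai and Morărescu (2026) show that delaying only the transmitted signal destroys a prescribed periodic agreement trajectory.

The present paper takes up the model of Plotnikov (2022), in which both compared signals are delayed and synchronous motions are preserved. It asks on which graph families a size-independent margin exists. For oscillators on graphs of bounded degree and comparable weights, the answer is exactly the expander families, provided that the protocol is nominally synchronizing (Theorem 5). This excludes growing lattices, trees and planar networks. The main step, Theorem 3, is an upper bound on the margin that holds for each graph with small $\lambda_2$ and for all linear protocols common to the nodes.

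The difficulty is that unequal delays make the coupling matrix nonnormal, while the low eigenvalues of an arbitrary graph may be densely clustered. Test vectors and first-order perturbation theory then do not locate an unstable eigenvalue. Here the spectral gap is first lowered by a real, slowly varying tilt of the weights. Potential theory then forces an eigenvalue onto any prescribed curve leaving the origin for some complex tilt, and this tilt is realized by delays.

Section 2 introduces the model and the tools. Section 3 derives the conditions for synchronization and for its loss, and treats the neural mass model (NMM). Section 4 gives extremal examples, and Section 5 concludes.

**Notation.** The imaginary unit is $j$, the Euclidean norm is $|\cdot|$, the Kronecker product is $\otimes$, and $\mathbf 1$ is the vector of ones. Sums over $\{i,k\}$ run over undirected edges, and graph distance counts edges.

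## 2. Preliminaries

### 2.1 Beurling's Estimate

The following consequence of Beurling's projection theorem will be used (Garnett and Marshall, 2005, Sec. III.9).

**Theorem 1.** *Let $K$ be a continuous curve in the disc $|\zeta|\le r$ joining $0$ to the boundary circle. Let $H$ be the harmonic measure of $\{|\zeta|=r\}\setminus K$ in the open set $\{|\zeta|<r\}\setminus K$. Then $H(\zeta)\le\frac4\pi\arctan\sqrt{|\zeta|/r}$.*

### 2.2 Synchronization

Fix $d\ge2$. Let $\mathcal G_d$ be the class of connected undirected graphs on $N\ge2$ nodes whose edge weights satisfy $\gamma_{ik}=\gamma_{ki}\ge1$ and $\sum_k\gamma_{ik}\le d$. A node has at most $d$ neighbours, and the Laplace matrix $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2d$. A family $\mathcal F\subset\mathcal G_d$ is an *expander family* if $\inf_{\mathcal F}\lambda_2>0$ (Hoory et al., 2006).

The network is
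$$\dot x_i=Ax_i-B\varphi_i(t,\sigma_i),\qquad y_i=Cx_i,\tag{1}$$
$$\sigma_i(t)=\sum_k\gamma_{ik}\kappa_{ik}(t)\,[\,y_i(t-\tau_{ik}(t))-y_k(t-\tau_{ik}(t))\,],\tag{2}$$
with $x_i\in\mathbb R^n$ and $y_i\in\mathbb R^m$. The delays $\tau_{ik}$ and gains $\kappa_{ik}$ are measurable, and need not be symmetric in $i,k$. The vector $x_i$ may include controller states, so dynamic protocols are covered. The network is *synchronized* if $x_i-x_k\to0$ for all $i,k$ and all continuous initial functions.

Unless stated otherwise, $\varphi_i(t,\sigma)=\sigma$. Two margins are defined for a graph $\Gamma$, each being zero if the undelayed network is not synchronized.

- The *delay margin* $T^*(\Gamma)$ is the supremum of $T$ such that the network is synchronized whenever $0\le\tau_{ik}(t)\le T$ and $\kappa_{ik}=1$.
- The *joint margin* $\rho^*(\Gamma)$ is the supremum of $\rho$ such that it is synchronized whenever $0\le\tau_{ik}(t)\le\rho$ and $|\kappa_{ik}(t)-1|\le\rho$.

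Clearly $\rho^*\le T^*$. Upper bounds on these margins apply also to any class of nonlinearities containing the identity.

As in Panteley and Loría (2017), the errors are separated from the mean field. Let the columns of $U$ be a real orthonormal basis of $\mathbf 1^\perp$, and put $\tilde x=(U^{\mathsf T}\otimes I)x$. For a matrix $Q$ with $Q\mathbf 1=0$ put $\hat Q=U^{\mathsf T}QU$. Then $U^{\mathsf T}Q=\hat QU^{\mathsf T}$, and $\hat Q$ has the spectrum of $Q$ with one zero removed. Hence $\tilde x$ obeys a closed system, and synchronization means $\tilde x\to0$. Define
$$\chi(s,\zeta)=\det(sI-A+\zeta BC).$$

The following observation will be used repeatedly.

**(E)** Suppose that the links are time-invariant and that link $(i,k)$ multiplies the signal $e^{st}$ by $\theta_{ik}$. Let $Q$ be the Laplace matrix with weights $\gamma_{ik}\theta_{ik}$. If $\hat Qa=\zeta a$, $a\neq0$, and $\chi(s,\zeta)=0$, then the error system has the solution $e^{st}a\otimes v$, where $(A-\zeta BC)v=sv$, $v\ne0$. If $\operatorname{Re}s\ge0$, the network is not synchronized.

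The nodes are called *passive* if $(A,C)$ is observable and some $P=P^{\mathsf T}>0$ satisfies $A^{\mathsf T}P+PA\le0$ and $PB=C^{\mathsf T}$. Harmonic oscillators coupled through their velocities are an example.

### 2.3 Neural Mass Model

Following Jansen and Rit (1995) and Plotnikov (2022), a population is described by
$$\dot y_i=-2\alpha y_i-\alpha^2v_i+\alpha b\,S_i(\sigma_i),\qquad \dot v_i=y_i,\tag{3}$$
where $v_i$ is the post-synaptic potential, $\alpha,b>0$, and $\sigma_i$ is given by (2) with $\kappa_{ik}=1$. The centered sigmoids satisfy $S_i(0)=0$ and $0\le S_i(\sigma)/\sigma\le g_{\max}/4$.

## 3. Main Result

### 3.1 Synchronization Conditions. General Case

A sufficient condition is derived first. It is a small-gain argument in the manner of Churilova (1995) and Kao and Lincoln (2004), applied link by link. For related sufficient conditions with asymmetric weights see Kastendiek et al. (2026). The derivation needs only nonnegative symmetric weights on a connected graph with weighted degrees at most $d$.

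Let $|\varphi_i(t,\sigma)-\sigma|\le\nu|\sigma|$, $|\kappa_{ik}-1|\le\rho$ and $0\le\tau_{ik}\le T$. Suppose that $A-\lambda BC$ is Hurwitz for $\lambda=\lambda_2,\dots,\lambda_N$. With $W_\lambda(p)=C(pI-A+\lambda BC)^{-1}B$, put
$$g_0=\sup\lambda\|W_\lambda(j\omega)\|,\quad g_1=\sup\sqrt\lambda\,\|W_\lambda(j\omega)\|,\quad g_2=\sup\sqrt\lambda\,\|\omega W_\lambda(j\omega)\|,$$
the suprema being over these $\lambda$ and all real $\omega$.

Writing $L$ for $L\otimes I_m$, set $\sigma=Ly+\delta$ and $\varphi(t,\sigma)=Ly+w$. Then $|w|\le\nu|Ly|+(1+\nu)|\delta|$. Moreover $\delta_i=\sum_k\gamma_{ik}\delta_{ik}$, where for $t\ge T$
$$|\delta_{ik}(t)|\le\rho|y_i(t)-y_k(t)|+(1+\rho)\int_{t-T}^t|\dot y_i-\dot y_k|.\tag{4}$$
One has $|\delta|^2\le d\sum_{i,k}\gamma_{ik}|\delta_{ik}|^2$ and $\sum_{i,k}\gamma_{ik}|y_i-y_k|^2=2|L^{1/2}y|^2$. Therefore, in the norm of $L^2[T,t]$ and with $O(1)$ bounded in $t$,
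$$\|\delta\|\le\sqrt{2d}\,\big(\rho\|L^{1/2}y\|+(1+\rho)T\|L^{1/2}\dot y\|\big)+O(1).$$

In an eigenbasis of $L$, the transfer function from $w$ to $y$ in mode $\lambda$ is $-W_\lambda$. So $\|Ly\|$, $\|L^{1/2}y\|$ and $\|L^{1/2}\dot y\|$ are at most $g_0\|w\|$, $g_1\|w\|$ and $g_2\|w\|$, respectively, up to $O(1)$. If
$$\nu g_0+(1+\nu)\sqrt{2d}\,\big(\rho g_1+(1+\rho)Tg_2\big)<1,\tag{5}$$
it follows that $w\in L^2$. Then $\tilde x$ is the state of a Hurwitz system with an $L^2$ input and tends to zero.

Now let the nodes be passive. In mode $\lambda>0$,
$$\tfrac{d}{dt}\tfrac12x^{\mathsf T}Px\le-\lambda|y|^2-y^{\mathsf T}w.$$
By observability $A-\lambda BC$ is Hurwitz, and integration gives $\|W_\lambda(j\omega)\|\le1/\lambda$. For $|\omega|\ge\Omega=2(\|A\|+2d\|BC\|)$ one also has $\|\omega W_\lambda(j\omega)\|\le2\|B\|\|C\|$. Thus
$$g_0\le1,\qquad g_1\le\lambda_2^{-1/2},\qquad g_2\le\max\{\Omega\lambda_2^{-1/2},\,2\sqrt{2d}\,\|B\|\|C\|\}.$$
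Since $\lambda_2\le2d$, the following has been proved.

**Theorem 2.** *Under the assumptions of this subsection, (5) implies that the network (1), (2) is synchronized. For passive nodes and $\nu<1$ it suffices that $\rho,T\le c\sqrt{\lambda_2}$, where $c>0$ depends only on $A,B,C,d,\nu$.*

### 3.2 Tilted Laplace Matrices

For $\Gamma\in\mathcal G_d$, let $R=R(\Gamma)$ be the largest integer with
$$16Rd^R\lambda_2\le1.\tag{6}$$
Thus $R\sim\ln(1/\lambda_2)/\ln d$ as $\lambda_2\to0$. Assume $R\ge1$.

For a real function $\eta$ on the nodes and $z\in\mathbb C$, let $L_z$ be the Laplace matrix with weights $\gamma_{ik}e^{\psi_{ik}}$, where $\psi_{ik}=z(\eta_k-\eta_i)/2$. For all complex vectors $a,a'$,
$$\sum_ie^{z\eta_i}(L_za)_i\,\overline{a'_i}=\sum_{\{i,k\}}\gamma_{ik}e^{z(\eta_i+\eta_k)/2}(a_i-a_k)\overline{(a'_i-a'_k)}.\tag{7}$$
For real $z=\xi$, this shows that $L_\xi$ is self-adjoint for the node weights $e^{\xi\eta_i}$ and that $\hat L_\xi$ has positive eigenvalues. Denote the least of them by $\lambda(\xi)$.

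The aim is a slowly varying $\eta$ for which $\lambda(\xi)$ decays exponentially. The construction flattens an eigenvector into plateaus. Step approximations of eigenvectors are used for a different purpose by Kwok et al. (2013).

Write $\mathcal E(f)=f^{\mathsf T}Lf$. Take a real $v\neq0$ with $Lv=\lambda_2v$, and let $f=\max(v,0)$. Then $f\ne0$ and $\mathcal E(f)\le f^{\mathsf T}Lv=\lambda_2|f|^2$. Let $\mathcal B_i$ be the ball of radius $R$ about node $i$. Each edge lies in at most $2d^R$ of these balls. The Cauchy–Schwarz inequality along shortest paths and (6) give
$$\sum_i\max_{k\in\mathcal B_i}(f_i-f_k)^2\le2Rd^R\mathcal E(f)\le|f|^2/8.$$

Call $i$ *flat* if $f_i>0$ and $|f_k-f_i|\le f_i/2$ for all $k\in\mathcal B_i$. By the last inequality, flat nodes carry at least half of $|f|^2$. Call a flat node a *core node* if $f_i\in[2\cdot16^l,4\cdot16^l)$ for some $l\in\mathbb Z$. After multiplying $f$ by $1$, $2$, $4$ or $8$, one may assume that core nodes carry at least $|f|^2/8$.

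Let $F(0)=0$, let $F=16^l$ on $[16^l,8\cdot16^l]$ for each $l\in\mathbb Z$, and interpolate linearly between these intervals. Then $F$ is $2$-Lipschitz. Put $h^+=F(f)$. At a core node $i$, the function $h^+$ is constant and positive on $\mathcal B_i$, and $h^+_i\ge f_i/4$. Hence
$$\mathcal E(h^+)\le4\lambda_2|f|^2\le512\,\lambda_2\sum_{i\ \mathrm{core}}(h_i^+)^2.\tag{8}$$
Construct $h^-$ and its core nodes from $-v$ in the same way. The supports of $h^+$ and $h^-$ are disjoint. In particular, both functions are constant on the ball about any core node.

Let $Z$ be the nonempty set of endpoints of the edges on which $h^+$ or $h^-$ is not constant, and define
$$\eta_i=\min\{1,\operatorname{dist}(i,Z)/R\}.$$
Then $\eta=0$ on $Z$ and $\eta=1$ at all core nodes. The tilt therefore leaves the energies of $h^\pm$ in (7) unchanged and multiplies their core masses by $e^\xi$. By (8), their Rayleigh quotients for $L_\xi$ are at most $512e^{-\xi}\lambda_2$. On their two-dimensional span the quotient is at most twice that, and $1024<e^7$.

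In the other direction, since $0\le\eta\le1$, the tilt multiplies every Rayleigh quotient by at least $e^{-|\xi|}$. The Courant–Fischer theorem now gives the following.

**Lemma 1.** *If $R\ge1$, there is a function $\eta$ with values in $[0,1]$ such that $|\eta_i-\eta_k|\le1/R$ on every edge and*
$$e^{-|\xi|}\lambda_2\le\lambda(\xi)\le e^{7-\xi}\lambda_2\qquad(\xi\in\mathbb R).\tag{9}$$

Fix this $\eta$. The next aim is to place an eigenvalue of $\hat L_z$ on a prescribed set. Let $0<\beta\le2$ and $r=e^{-\beta}\lambda_2$, and consider two cases:

- **(a)** $\beta=2$, and $K$ is a continuous curve in $|\zeta|\le r$ joining $0$ to the circle $|\zeta|=r$;
- **(b)** $K=\{te^{\pm j\beta}:0\le t\le r\}$.

In each case there is a continuous function $H:\mathbb C\setminus K\to[0,1]$ that equals $1$ for $|\zeta|\ge r$, is harmonic near every point where $H<1$, and satisfies
$$H(t)\le2(t/r)^{1/\beta}\qquad(t>0,\ t\notin K).\tag{10}$$
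In case (a), extend the harmonic measure of Theorem 1 by $1$. In case (b), take $\min\{1,2\operatorname{Re}(\zeta/r)^{1/\beta}\}$ for $|\arg\zeta|<\beta$ and $1$ elsewhere. This function is continuous off $K$ because $2\cos1>1$.

Suppose that $\hat L_z$ has no eigenvalue in $K$ for any $z$ in
$$\mathcal D=\{z:|z|<42,\ |\operatorname{Im}z|<7\beta\}.$$
Then
$$u(z)=\min\{H(\zeta):\zeta\in\operatorname{spec}\hat L_z\}$$
is continuous and nonnegative on $\mathcal D$.

The function $u$ is also superharmonic. This is a variant of the theorem of Vesentini (1968), and it can be checked directly. Where $u(z_0)=1$, the mean value inequality is trivial. Otherwise the minimum is attained at an eigenvalue $\zeta_0$, near which $H=\operatorname{Re}\Phi$ with $\Phi$ holomorphic. The average of $\Phi$ over the eigenvalues of $\hat L_z$ that split from $\zeta_0$ is holomorphic in $z$, by its contour integral representation. Its real part majorizes $u$ near $z_0$ and equals $u$ at $z_0$. This gives the local mean value inequality.

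Next, a lower bound on $u$ propagates along the real axis. Let $G(p)=\ln|p+\sqrt{p^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$. Then $G(7)=2G(2)$, and the level curve $G=G(7)$ is the ellipse with semi-axes $7$ and $\sqrt{48}$. Suppose that $u\ge c$ on $[\xi-\beta,\xi+\beta]$ and that the closed region $G((z-\xi)/\beta)\le G(7)$ lies in $\mathcal D$. On this region the minimum principle gives
$$u(z)\ge c\,\Big(1-\frac{G((z-\xi)/\beta)}{G(7)}\Big).$$
In particular, $u\ge c/2$ on $[\xi,\xi+2\beta]$.

By (9), $u=1$ on $[-\beta,\beta]$. Put $l=\lceil28/\beta\rceil\ge14$ and apply the propagation step at $\xi=0,\beta,\dots,(l-1)\beta$. All the regions lie in $\mathcal D$, because $(l-1)\beta+7\beta<42$. Together with (9) and (10), this yields
$$2^{-l}\le u((l+1)\beta)\le2e^{7/\beta-l}\le2e^{-3l/4},$$
which is false for $l\ge14$.

So $\hat L_{z_0}$ has an eigenvalue in $K$ for some $z_0\in\mathcal D$. Suppose that this eigenvalue is $0$. The entire function $\det\hat L_z$ does not vanish at $z=0$. By Hurwitz's theorem, every sufficiently small $\zeta\in K\setminus\{0\}$ is then an eigenvalue of $\hat L_z$ for some $z$ near $z_0$. This proves the second lemma.

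**Lemma 2.** *In cases (a) and (b) there is a $z$ with $|z|<42$ and $|\operatorname{Im}z|<7\beta$ such that $\hat L_z$ has an eigenvalue in $K\setminus\{0\}$. For this $z$, $|\psi_{ik}|\le21/R$ on every edge.*

### 3.3 Desynchronization Conditions of Oscillators

Let $A$ have an eigenvalue $j\omega_0$ with $\omega_0>0$, let $B,C$ be arbitrary, and let $R\ge420$. Small link perturbations that prevent synchronization will now be constructed. If $\chi(s,\cdot)\equiv0$ for some $s$ with $\operatorname{Re}s\ge0$, the unperturbed network is already not synchronized by (E). Assume that this is not the case.

*Choice of the curve.* Put $\vartheta=\sqrt{420/R}\le1$ and
$$s(t)=j\omega_0+(j+\vartheta/20)\,t,\qquad t\ge0.$$
The roots of the nonzero polynomials $\chi(s(t),\cdot)$, regarded as points of the Riemann sphere, can be labelled continuously in the real parameter $t$. Let $\zeta(t)$ be a root with $\zeta(0)=0$. While it is finite, $|s(t)|\le\|A\|+|\zeta(t)|\,\|BC\|$. Hence it reaches every circle about the origin.

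Given a complex number $\mu\ne0$, apply Lemma 2(a) to the curve $\zeta(t)/\mu$, stopped when its modulus first equals $r$. This gives $z$ and $t$ such that $\zeta(t)\ne0$ is an eigenvalue of $\mu\hat L_z$. In particular $t>0$, so $s=s(t)$ satisfies
$$\omega:=\operatorname{Im}s\ge\omega_0,\qquad0<\operatorname{Re}s\le\omega\vartheta/20.$$
By (E), the errors can grow exponentially if every link multiplies $e^{st}$ by
$$\theta_{ik}=\mu e^{\psi_{ik}}.\tag{11}$$

*Constant delays and gains.* Take $\mu=e^{-21j/R}$ and
$$\tau_{ik}=\frac{21/R-\operatorname{Im}\psi_{ik}}{\omega},\qquad\kappa_{ik}=\exp(\operatorname{Re}\psi_{ik}+\tau_{ik}\operatorname{Re}s).$$
Then $\kappa_{ik}e^{-s\tau_{ik}}=\theta_{ik}$ and $0\le\tau_{ik}\le42/(\omega_0R)$. Also $|\ln\kappa_{ik}|\le24/R$, whence $|\kappa_{ik}-1|\le42/R$.

*Delays alone.* The triangle with vertices $1,e^{-j\vartheta},e^{-2j\vartheta}$ has inradius
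$$4\sin^2(\vartheta/4)\cos(\vartheta/2)\ge\vartheta^2/5.$$
This time take for $\mu$ its incenter, so that $0<|\mu|\le1$. With the resulting $z$ and $s$, put $T=2\vartheta/\omega$. The points $1,e^{-sT/2},e^{-sT}$ are within $T\operatorname{Re}s\le\vartheta^2/10$ of the three vertices. Their convex hull therefore contains the disc of radius $\vartheta^2/10=42/R$ about $\mu$. This disc contains every $\theta_{ik}$, so
$$\theta_{ik}=\sum_{l=0}^2p^{(l)}_{ik}e^{-slT/2},\qquad p^{(l)}_{ik}\ge0,\qquad\sum_lp^{(l)}_{ik}=1.$$
Thus (11) is realized by links that average three delayed signals.

A single fast-varying delay imitates such an average, an idea used by Michiels et al. (2005). Let $T/\varepsilon$ be an integer. Let $\tau_{ik}$ be $\varepsilon$-periodic and equal to $lT/2$ on consecutive intervals of lengths $\varepsilon p^{(l)}_{ik}$. The error system becomes
$$\dot{\tilde x}(t)=\sum_{l=0}^2M_l(t/\varepsilon)\,\tilde x(t-lT/2)\tag{12}$$
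with bounded $1$-periodic matrices $M_l$. Replacing $M_l$ by their means $\bar M_l$ gives the averaging links.

Let $\mathcal S_\varepsilon$ and $\mathcal S_0$ be the solution operators over time $T$ of (12) and of the averaged system. They act on the complex space of $\frac12$-Hölder functions on $[-T,0]$. For initial functions in the unit ball, all solutions are uniformly bounded and Lipschitz on $[0,T]$, so both operators are compact.

The averaged solution $\bar x$ is uniformly $\frac12$-Hölder on $[-T,T]$. Splitting the integral into periods gives, for $0\le t\le T$,
$$\int_0^t(M_l(t'/\varepsilon)-\bar M_l)\,\bar x(t'-lT/2)\,dt'=O(\sqrt\varepsilon).$$
By Gronwall's inequality, the two solutions differ by $O(\sqrt\varepsilon)$ on $[0,T]$. Interpolation with the Lipschitz bound gives $\|\mathcal S_\varepsilon-\mathcal S_0\|=O(\varepsilon^{1/4})$.

The operator $\mathcal S_0$ has the isolated eigenvalue $e^{sT}$ outside the unit circle. Hence $\mathcal S_\varepsilon$ also has an eigenvalue there for small $\varepsilon$. Since (12) is $T$-periodic, it has an exponentially growing solution. As $2\sqrt{420}<41$, the following theorem is obtained.

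**Theorem 3.** *Let $A$ have an eigenvalue $j\omega_0$ with $\omega_0>0$, and let $\Gamma\in\mathcal G_d$ satisfy $R=R(\Gamma)\ge420$. Then for all $B,C$*
$$T^*(\Gamma)\le\frac{41}{\omega_0\sqrt R}.$$
*Moreover, synchronization fails for some constant delays $\tau_{ik}\le42/(\omega_0R)$ and constant gains with $|\kappa_{ik}-1|\le42/R$.*

The node and the protocol enter these bounds only through $\omega_0$. So the bounds cannot be avoided by raising the order of the common controller, lowering its gain, or designing it for the given graph.

### 3.4 Desynchronization Conditions of Second-Order Consensus

Now fix $A,B,C$ with $m=1$, and let $0$ be an eigenvalue of $A$ of algebraic multiplicity $k\ge2$. Double integrators are the basic example. Throughout this subsection $\lambda_2$ is small, and constants depend only on $A,B,C,d$.

Here $\chi(s,\zeta)=s^k\Delta_0(s)+\zeta\Delta_1(s)$ with real polynomials $\Delta_0,\Delta_1$ and $\Delta_0(0)\ne0$. If $\Delta_1(0)=0$, then $s=0$ is always a root. Otherwise the $k$ small roots satisfy $s^k\sim-\zeta\Delta_1(0)/\Delta_0(0)$. Hence $A-\lambda_2BC$ is not Hurwitz, and $\rho^*=0$, unless $k=2$ and $\Delta_1(0)/\Delta_0(0)=c^2$ with $c>0$. In this remaining case there is a root
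$$s=jc\sqrt\zeta+O(|\zeta|).\tag{13}$$

Apply Lemma 2(b) with $\beta=c_0\sqrt{\lambda_2}$, where $c_0$ is a large constant. After conjugating $z$ if necessary, $L_z$ has an eigenvalue $te^{-j\beta}$ with $0<t\le\lambda_2$. Let $a$ be its eigenvector.

A lower bound on $t$ is needed. Since $|\operatorname{Im}z|<7\beta\le1$, the exponentials in (7) have modulus at most $e^{42}$ and real part at least $e^{-42}/2$. Taking $a'=\mathbf 1$ in (7) gives $\sum e^{z\eta_i}a_i=0$. It follows that the projection $a_\perp$ of $a$ onto $\mathbf 1^\perp$ satisfies $|a|\le3e^{84}|a_\perp|$. Taking $a'=a$ gives
$$te^{42}|a|^2\ge\tfrac12e^{-42}\lambda_2|a_\perp|^2.$$
So $t/\lambda_2$ is bounded below by an absolute positive constant.

Put $\vartheta=4\beta/R$, so that $|\operatorname{Im}\psi_{ik}|\le\vartheta$. Let $s$ be the root (13) for $\zeta=te^{-j(\beta+\vartheta)}$. Then
$$\operatorname{Re}s=c\sqrt t\,\sin\tfrac{\beta+\vartheta}2+O(t),\qquad\operatorname{Im}s=c\sqrt t\,\cos\tfrac{\beta+\vartheta}2+O(t).$$
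For large $c_0$ and then small $\lambda_2$, one has $0<\operatorname{Re}s\le\operatorname{Im}s$, and $\operatorname{Im}s$ is of order $\sqrt{\lambda_2}$. Choose
$$\tau_{ik}=\frac{\vartheta-\operatorname{Im}\psi_{ik}}{\operatorname{Im}s}\ge0,\qquad\kappa_{ik}=\exp(\operatorname{Re}\psi_{ik}+\tau_{ik}\operatorname{Re}s).$$
Then $\kappa_{ik}e^{-s\tau_{ik}}=e^{-j\vartheta}e^{\psi_{ik}}$, and both $\tau_{ik}$ and $\kappa_{ik}-1$ are $O(1/R)$. Observation (E) gives the following.

**Theorem 4.** *Let $A,B,C$ be fixed, let $m=1$, and let $0$ be a multiple eigenvalue of $A$. Then $\rho^*(\Gamma)=O(1/\ln(1/\lambda_2))$ as $\lambda_2\to0$, uniformly over $\Gamma\in\mathcal G_d$. Constant delays and gains suffice to prevent synchronization.*

### 3.5 The Expander Criterion

Suppose that $A-\lambda BC$ is Hurwitz for $\lambda$ in an interval $[\lambda_*,2d]$. By compactness and strict properness of $W_\lambda$, the numbers $g_1,g_2$ are bounded uniformly over graphs with $\lambda_2\ge\lambda_*$. Theorem 2 then bounds $\rho^*$ from below on these graphs. Theorems 3 and 4 supply the converse, and the main theorem follows.

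**Theorem 5.** *Let $A-\lambda BC$ be Hurwitz for $0<\lambda\le2d$, and let $\mathcal F\subset\mathcal G_d$.*

1. *If $A$ has a nonzero imaginary eigenvalue, then*
$$\inf_{\mathcal F}T^*>0\iff\inf_{\mathcal F}\rho^*>0\iff\mathcal F\text{ is an expander family}.$$
2. *If $m=1$ and $0$ is a multiple eigenvalue of $A$, then the second equivalence holds.*
3. *If the nodes are passive and $A$ has a nonzero imaginary eigenvalue, there are $c_1,c_2>0$ such that, for all $\Gamma\in\mathcal G_d$ with sufficiently small $\lambda_2$,*
$$c_1\sqrt{\lambda_2}\le\rho^*\le\frac{c_2}{\ln(1/\lambda_2)},\qquad c_1\sqrt{\lambda_2}\le T^*\le\frac{c_2}{\sqrt{\ln(1/\lambda_2)}}.\tag{14}$$

One can also decide which motions $\dot x=Ax$ admit a uniformly robust coupling at all. Suppose first that $\inf_{\mathcal F}\lambda_2=0$. A nonzero imaginary eigenvalue of $A$ is then excluded by Theorem 3. An eigenvalue with positive real part is excluded because, for fixed $B,C$, the matrix $A-\lambda_2BC$ is unstable when $\lambda_2$ is small. If instead $\inf_{\mathcal F}\lambda_2=\lambda_*>0$, any $A$ is admissible: take $C=I$ and $B=cI$ with $c\lambda_*>\|A\|$.

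It remains to consider $A$ whose nonzero eigenvalues $s_l$ all have negative real parts. Take $B=C=I$. A change of coordinates then leaves the coupling unchanged, and the derivation of (5) is valid for complex coordinates. By rescaling a Jordan basis, one may assume that $A$ is diagonal up to a matrix of norm at most $\lambda_2/2$. A Neumann series gives
$$\|W_\lambda(j\omega)\|\le2\max_{s\in\operatorname{spec}A}|j\omega+\lambda-s|^{-1},\qquad g_2\le2\sqrt{2d}\,\Big(1+\max_l\frac{|s_l|}{|\operatorname{Re}s_l|}\Big),$$
with an empty maximum read as zero. This bound does not depend on the graph, and Theorem 2 with $\nu=\rho=0$ completes the classification.

**Theorem 6.** *Given $A$ and $\mathcal F\subset\mathcal G_d$, there exist $B,C$ with $\inf_{\mathcal F}T^*>0$ if and only if $\mathcal F$ is an expander family or $A$ has no nonzero eigenvalue in the closed right half-plane.*

### 3.6 Synchronization Conditions of Neural Mass Populations

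The network (3) has the form (1) with $\varphi_i=8S_i/g_{\max}$ and $\nu=1$. Its modal transfer function is
$$W_\lambda(p)=-\frac{\alpha bg_{\max}}8\,\frac{p}{p^2+(2-bg_{\max}\lambda/8)\alpha p+\alpha^2}.$$
Let $q=bg_{\max}\lambda_N/8<1$. The damping ratio is then at least $1/2$, so
$$g_0=\frac q{2-q},\qquad g_2\le\frac{2\alpha q}{\sqrt{3\lambda_N}}.$$
The weighted degrees are at most $\lambda_N$. Hence (5) holds if $q/(2-q)+4\alpha qT<1$, which gives the next statement.

**Theorem 7.** *On any connected undirected graph with nonnegative weights, the NMM network (3) is synchronized for all delays $\tau_{ik}(t)\in[0,T]$ if*
$$q<1\qquad\text{and}\qquad T<\frac{1-q}{2\alpha q(2-q)}.$$

The damping is essential here, and this has a consequence for Theorem 2 of Plotnikov (2022). That test treats the input of a node as a single delayed signal, which is justified when $\tau_{ik}$ does not depend on $k$. Consider on a path the nodes
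$$\dot y_i=-\epsilon y_i-v_i-\sigma_i,\qquad\dot v_i=y_i,\qquad\epsilon>0.$$
In the notation of that paper take $\mu_1=\mu_2=-I$, $\nu=I/8$ and $T=1/8$. Its matrix $\pi(\omega)$ has eigenvalues
$$\tfrac1{16}\big[1-2\lambda\operatorname{Re}w+\lambda^2|w|^2(1-\omega^2/32)\big],\qquad w=\frac{-j\omega}{1-\omega^2+j\epsilon\omega}.$$
They are uniformly positive, since $0\le\lambda\le4$, $\operatorname{Re}w\le0$, and $\omega^2|w|^2<1.1$ for $\omega^2\ge32$. So the test is passed on every path.

However, for $\epsilon=0$ and a long path, Section 3.3 gives periodic delays below $1/8$ with a multiplier outside the unit circle. This multiplier persists for small $\epsilon>0$. The test therefore does not hold for general link-dependent delays.

## 4. Examples

**Lattices.** Consider the grid $\{1,\dots,M\}^D$ with unit weights, for which $\lambda_2=4\sin^2(\pi/2M)\ge4/M^2$. Let $A$ have the eigenvalue $j\omega_0$. Let $\eta_i$ now be the first coordinate of node $i$, and choose the constant delays
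$$\tau_{ik}=\tfrac T2(1+\eta_i-\eta_k)\in[0,T],\qquad T=\frac{2\pi}{\omega_0M}.$$
At $s=j\omega_0$ the coupling matrix is $e^{-z/2}L_z$ with $z=2\pi j/M$. By (7), the row vector $(e^{z\eta_i})$ annihilates $L_z$. Its entries sum to zero, so $\hat L_z$ is singular. Observation (E) with $\zeta=0$ gives
$$T^*\le\frac{2\pi}{\omega_0M}\le\frac{\pi\sqrt{\lambda_2}}{\omega_0}.$$
Thus both lower bounds in (14) have the correct order.

**Two expanders joined by an edge.** Take two copies of a cubic graph from a fixed expander family, with Laplace matrix $L_0$, and join the two copies of a node $o$. The test vector equal to $\pm1$ on the two copies gives $\lambda_2\le4/N$. Let the nodes be the passive oscillators $\dot x_i=jx_i-\sigma_i$ with $y_i=x_i\in\mathbb C\cong\mathbb R^2$.

Write $|\cdot|_1$ for the $\ell^1$ norm, $\mathbf e_l$ for the coordinate vectors, and
$$V(x)=\sum_{\{i,k\}}|x_i-x_k|,\qquad J=\max_l\int_0^\infty V(e^{-tL}\mathbf e_l)\,dt.$$
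For a single copy with spectral gap $\lambda_*$, the integrand is at most $3\min\{1,\sqrt Ne^{-\lambda_*t}\}$. So the corresponding quantity $J_0$ is $O(\ln N)$.

Split $\mathbf e_l$ into even and odd parts under exchange of the copies. The even part evolves by $L_0$ and contributes at most $J_0$ to $J$. The odd part is $(v,-v)$, where
$$\dot v=-L_0v-2v_o\mathbf e_o,\qquad v(0)=\mathbf e_l/2.$$
Here $v\ge0$, and summing the coordinates gives $\int_0^\infty2v_o\le1/2$. By variation of constants, the odd part contributes at most $2J_0+1/2$. Hence $J=O(\ln N)$.

The perturbed network is $\dot x=jx-Lx-\delta$. Thus $V(\dot x)\le9V(x)+4|\delta|_1$ and $\int V(x)\le J\int|\delta|_1+O(1)$. Inequality (4) with $T=\rho\le1$ now gives
$$\int|\delta|_1\le2\rho\int V(x)+4\rho\int V(\dot x)+O(1)\le\rho\,(38J+16)\int|\delta|_1+O(1).$$
For $\rho<1/(38J+16)$ it follows that $\delta\in L^1$, and the network is synchronized. Therefore, for large $N$,
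$$T^*\ge\rho^*\ge\frac c{\ln N}\ge\frac{c'}{\ln(1/\lambda_2)}.$$
So the upper bound on $\rho^*$ in (14) also has the correct order.

## 5. Conclusion

For linear oscillators with a common, nominally synchronizing protocol on graphs of bounded degree and comparable weights, a size-independent margin against link-dependent time-varying delays is equivalent to expansion. The obstruction depends on the node and the protocol only through the oscillation frequency. For passive oscillators, the joint margin against delays and gain errors obeys a two-sided estimate in $\lambda_2$ that is sharp in order at both ends.

Two questions remain open. For time-varying delays alone, the best general exponent of $1/\ln(1/\lambda_2)$ has been located only between $1/2$ and $1$. For constant delays with exact gains, loss of synchronization has been shown on lattices but not on every non-expanding family. The numerical constants in Theorem 3 are far from optimal.
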